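# Optimal Round Complexity of Distributed Optimization with Approximate Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uribe, Lee, Gasnikov and Nedić judge a distributed solution by two numbers: its excess cost $\varepsilon$ over the consensus optimum, and the disagreement $\delta$ between neighbors. Their theorems tie the second tolerance to the first. We ask how many communication rounds are needed when the two are chosen independently. For Lipschitz convex functions, the worst case over all networks and all dimensions is
$$\Theta\Big(\frac1\delta\,\min\Big\{\sqrt{\log\tfrac1\varepsilon},\ \frac1\delta\Big\}\Big).$$
Neither the number of agents nor the spectral gap appears, and the polynomial dependence on $1/\varepsilon$ in earlier bounds becomes the square root of a logarithm. The lower bound holds for randomized algorithms with unrestricted messages, even on smooth functions. Strong convexity changes the answer: zero excess cost then takes $\tilde\Theta(1/\delta)$ rounds instead of $\Theta(1/\delta^2)$.

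## 1. Introduction

In distributed convex optimization, $m$ agents on a network solve
$$\min_{u\in X}\ \sum_{i=1}^m f_i(u), \tag{1.1}$$
where only agent $i$ knows $f_i$. The cost of producing one common approximate minimizer is well understood. For Lipschitz functions it is of order $1/\varepsilon$ rounds [2]. In the worst case over networks whose Laplacian has condition number $\chi$, this is multiplied by $\sqrt\chi$ [3, 4].

Uribe, Lee, Gasnikov and Nedić [1] let each agent keep its own point, as does [4]. The total cost may exceed the optimum of (1.1) by $\varepsilon$, and neighbors may disagree by $\delta$, in the units of Section 2. For Lipschitz functions, [1] gives the estimate $\tilde O(\delta^{-1}\sqrt{1+R\delta/\varepsilon})$, where $R\le\sqrt\chi$ is the norm of a dual solution. The estimate is called unimprovable up to logarithms, but it is applied only at $\delta=\varepsilon/R$. Away from that line it makes accuracy in the cost expensive, and increasingly so on large networks. We ask whether this is necessary.

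Three approaches in the literature bear on the question. *Penalty methods* [5, 6] add a multiple of the squared disagreement to the cost. A penalty of order $\delta^{-2}$, handled by FISTA [7], takes $O(\delta^{-1}\varepsilon^{-1/2})$ rounds. This is the best network-independent bound that we know to follow from earlier work. *Level-set methods* [8] find nearly feasible points whose cost is at most the optimal value, but they need the total cost, which is a sum over the entire network. *Local algorithms* avoid such sums, and have been studied for covering and packing programs [9] and for linearly constrained convex programs [10]. We are not aware of earlier matching bounds for the two tolerances of [1].

We determine the complexity up to universal constants. Table 1 compares the bounds.

| Approach | Rounds | Message size |
|---|---|---|
| Regularized dual method [1] | $\tilde O\big(\delta^{-1}\sqrt{1+R\delta/\varepsilon}\big)$ | one vector |
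| Penalty and FISTA | $O\big(\delta^{-1}\sqrt{1/\varepsilon}\big)$ | one vector |
| Theorem 6.1 | $O\big(\delta^{-1}\log(2+\min\{1,R\delta\}/\varepsilon)\big)$ | one vector |
| Theorem 4.4 | $O\big(\delta^{-1}\sqrt{\log(1/\varepsilon)}\big)$ | $O(\log(1/\varepsilon))$ vectors |
| Theorem 4.2, with $\varepsilon=0$ | $O(\delta^{-2})$ | unrestricted |
| Theorem 5.1, lower bound | $\Omega\big(\delta^{-1}\min\{\sqrt{\log(1/\varepsilon)},\delta^{-1}\}\big)$ | unrestricted |

*Table 1. Rounds for excess cost $\varepsilon$ and disagreement $\delta$ with Lipschitz convex functions.*

Section 2 states the problem and Section 3 collects the tools. Section 4 contains the main theorem and its two upper bounds. Section 5 proves the lower bounds. Section 6 treats short messages and strongly convex functions, and Section 7 discusses what remains open.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $t_+=\max\{t,0\}$. For a family $x=(x_i)$ indexed by the agents, $\|x\|^2=\frac1m\sum_i|x_i|^2$. Matrices of size $m\times m$ act on the agent index, whether the entries of the family are scalars, vectors or probability laws. All implied constants are universal.

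## 2. Problem Statement

The network is a connected undirected graph with $m\ge2$ nodes, positive edge weights $w_{ij}$ and Laplacian $W$. Thus $(Wx)_i=\sum_jw_{ij}(x_i-x_j)$, with $w_{ij}=0$ off the edges. The set $X\subset\mathbb R^n$ is compact and convex, with diameter at most $D$. Each $f_i:X\to\mathbb R$ is convex and $M$-Lipschitz.

After translating and rescaling, we assume
$$0\in X,\qquad D=M=\lambda_{\max}(W)=1.$$
Let $x^*$ solve (1.1). For $x\in X^m$ define
$$c_i(x)=f_i(x_i)-f_i(x^*),\qquad e_i(x)=\frac12\sum_jw_{ij}|x_i-x_j|^2,$$
$$\operatorname{gap}(x)=\frac1m\sum_ic_i(x),\qquad \operatorname{dis}(x)=\|\sqrt Wx\|=\Big(\frac1m\sum_ie_i(x)\Big)^{1/2}.$$

**Definition 2.1.** A point $x\in X^m$ is an *$(\varepsilon,\delta)$-solution* if $\operatorname{gap}(x)\le\varepsilon$ and $\operatorname{dis}(x)\le\delta$.

In the original units this is the solution concept of [1], with tolerances $mMD\varepsilon$ and $\sqrt{m\lambda_{\max}(W)}\,D\delta$. The gap can be negative, so $\varepsilon=0$ is a meaningful target. If $R$ is the norm of a dual solution for the constraint $\sqrt Wx=0$, then duality and Lipschitz continuity give
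$$\operatorname{gap}(x)\ge-\min\{1,R\operatorname{dis}(x)\}. \tag{2.1}$$

Agents know $W$, $X$ and their own function. In each round they may compute without limit and send arbitrary messages to their neighbors. A randomized algorithm must meet both tolerances in expectation. Let $N(\varepsilon,\delta)$ be the least number of rounds that suffices for every network, every dimension and every instance.

All our algorithms are deterministic, and an agent uses no information about the network beyond its own normalized edge weights. A *proximal step* at agent $i$ computes $\arg\min_{u\in X}\{f_i(u)+\frac\alpha2|u-z|^2\}$. This is the dual oracle of a quadratically regularized function, which [1] also uses when there is no strong convexity.

## 3. Preliminaries

Fix a positive even integer $s$ and put
$$P=I-\tfrac12W,\qquad K=\frac1s\sum_{t=0}^{s-1}P^t .$$
Both matrices are symmetric and stochastic. Also $P_{ii}\ge\frac12$, because $W_{ii}\le1$.

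For $x\in X^m$ and $u\in X$, let $V_i=\frac12|x_i-u|^2\in[0,\frac12]$. Expanding the squares and using $KW=\frac2s(I-P^s)$ gives
$$\langle (Wx)_i,x_i-u\rangle=e_i(x)+(WV)_i,\qquad |(KWV)_i|\le\frac1s. \tag{3.1}$$

We use two published results. The first is due to Lee, Park and Ryu [11]. Consider minimizing the sum of a $1$-smooth convex function and a closed convex function, starting within distance $1$ of a minimizer. Then $T$ steps of FISTA followed by $T$ steps of FISTA-G give a point whose proximal-gradient step has length $O(T^{-2})$. The coefficients of this method depend only on $T$.

**Lemma 3.1.** Let $\alpha>0$ and $\zeta\in(0,1]$. In $O(\zeta^{-1/2})$ rounds, each with at most one proximal step per agent, the agents can compute $x\in X^m$ and $r$ with $\|r\|\le\zeta$ such that
$$f_i(x_i)-f_i(u)\le\alpha\langle r_i-(Wx)_i,\,x_i-u\rangle\qquad\text{for all } i \text{ and all } u\in X. \tag{3.2}$$
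Moreover, $|(Wx)_i|\le|r_i|+1/\alpha$.

*Proof.* Apply the cited method to $\operatorname{gap}(x)/\alpha+\frac12\operatorname{dis}(x)^2$ on $X^m$, in the norm $\|\cdot\|$, starting from $0$. The gradient of the smooth part is $Wx$, which takes one round. We obtain $z$ whose proximal-gradient image $x$ satisfies $\|z-x\|\le\zeta$. The optimality condition of that step is (3.2) with $r=(I-W)(z-x)$.

Since $I-W$ is stochastic, $u=x_i-(Wx)_i$ lies in $X$. For this $u$ the left side of (3.2) is at least $-|(Wx)_i|$, which gives the last claim. ∎

The second result is the Chebyshev approximation of monomials on $[-1,1]$ [12, Theorem 3.3], applied term by term.

**Lemma 3.2.** Let $S$ be a convex combination of $I,P,\dots,P^T$, and let $\eta\in(0,1)$. There is a polynomial $\hat S$ in $P$, of degree at most $\lceil\sqrt{2T\ln(2/\eta)}\rceil$, with $\|\hat S-S\|\le\eta$ in operator norm. Its coefficients do not depend on the network.

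We will blend several candidate solutions with weights that vary over the network. An entropy measures the price of doing so.

Let $J_0$ be a uniformly random agent, and let $J$ be the position after $s$ steps of the chain $P$ started at $J_0$. Then $J$ is uniform too. For a family $\nu=(\nu_j)$ of laws on a finite set of integers, let $\bar{\mathsf H}(\nu)$ be their average Shannon entropy, in nats. If $A$ is drawn from $\nu_J$, then
$$\mathcal I(\nu):=\bar{\mathsf H}(P^s\nu)-\bar{\mathsf H}(\nu)=\mathsf I(A;J\mid J_0),$$
a conditional mutual information. In particular, $\mathcal I$ is convex in $\nu$. For integer random variables $A$ and $B$,
$$\mathsf I(A;J\mid J_0)\le\mathsf I(B;J\mid J_0)+1+2\,\mathbb E\ln(1+|A-B|). \tag{3.3}$$
Indeed, the chain rule bounds the difference of the two informations by the entropy of $A-B$. Gibbs' inequality, applied with the law proportional to $(1+|z|)^{-2}$ on $\mathbb Z$, then gives (3.3).

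**Lemma 3.3.** Given points $x^a\in X^m$, let $\bar x_i=\sum_a(K\nu)_i(a)\,x^a_i$. Then
$$\operatorname{gap}(\bar x)\le\mathbb E\,(Kc(x^A))_J,\qquad \operatorname{dis}(\bar x)^2\le2\,\mathbb E\,(Ke(x^A))_J+\frac8s\,\mathcal I(\nu).$$

*Proof.* The first bound follows from convexity of the $f_i$ and symmetry of $K$. For the second, put $\phi=K\nu$ and write
$$\bar x_i-\bar x_j=\sum_a\phi_i(a)(x_i^a-x_j^a)+\sum_a(\phi_i(a)-\phi_j(a))x_j^a .$$
Since $|x_j^a|\le1$, this gives
$$\operatorname{dis}(\bar x)^2\le2\,\mathbb E(Ke(x^A))_J+\mathcal D(\phi),\qquad\text{where}\quad \mathcal D(\psi)=\frac1m\sum_{i,j}w_{ij}|\psi_i-\psi_j|_1^2 .$$
We bound $\mathcal D$ by an entropy increment, as in the entropy method for random walks [13]. The triangle inequality, $P_{ii}\ge\frac12$ and Pinsker's inequality give
$$\mathcal D(\psi)\le\frac4m\sum_{i,j}P_{ij}|\psi_j-(P\psi)_i|_1^2\le\frac8m\sum_{i,j}P_{ij}\,\mathrm{KL}\big(\psi_j\,\big\|\,(P\psi)_i\big)=8\big(\bar{\mathsf H}(P\psi)-\bar{\mathsf H}(\psi)\big).$$
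By convexity and telescoping, $\mathcal D(\phi)\le\frac1s\sum_{t<s}\mathcal D(P^t\nu)\le8\,\mathcal I(\nu)/s$. ∎

## 4. Main results

**Theorem 4.1.** For $0\le\varepsilon\le2^{-12}$ and $0<\delta\le1/20$, with $\log(1/0)=\infty$,
$$N(\varepsilon,\delta)=\Theta\Big(\delta^{-1}\min\big\{\sqrt{\log(1/\varepsilon)},\ \delta^{-1}\big\}\Big).$$
The same holds if the functions are also required to be $1$-smooth.

The theorem combines the two upper bounds below with the lower bound of Theorem 5.1(a).

### 4.1. No excess cost is allowed

Here it is enough to average solutions of local subproblems, a standard device in local algorithms (compare [9]).

**Theorem 4.2.** $N(0,\delta)\le2\lceil\delta^{-2}\rceil$.

*Proof.* Let $T=\lceil\delta^{-2}\rceil$. In $T$ rounds, agent $j$ learns the functions within distance $T$ and computes
$$y_j\in\arg\min_{u\in X}\sum_i(P^T)_{ji}f_i(u).$$
In $T$ more rounds the agents compute $x=P^Ty$. Then
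$$\sum_if_i(x_i)\le\sum_j\sum_i(P^T)_{ji}f_i(y_j)\le\sum_if_i(x^*).$$
Since $\|y\|\le1$, we also have $\operatorname{dis}(x)^2\le\max_{0\le\lambda\le1}\lambda(1-\lambda/2)^{2T}\le1/T$. ∎

### 4.2. A positive excess cost is allowed

The agents solve penalized problems at $Q+1\approx\log_2(1/\varepsilon)$ penalty levels in parallel, and each agent chooses its own level. Using level $a$ costs an amount proportional to $2^a$. A large local disagreement at level $a-1$ certifies a saving that pays for it.

Blending these choices by Lemma 3.3 could lose a factor $\mathcal I(\nu)\approx\log Q$. The next lemma removes this loss. It supplies a random floor for the levels that is affordable, is rarely far below an agent's own level, and varies slowly over the network.

**Lemma 4.3.** Let $Q\ge1$, and suppose each agent $j$ holds $\ell_j\in\{0,\dots,Q\}$. In $O(\sqrt{sQ})$ rounds, with $Q+1$ scalars per message, each agent can compute a law on $\{-4,\dots,Q-4\}$ with the following properties. If $B$ is drawn from the law of agent $J$, then

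1. $\mathbb E\,2^B\le\frac13\,\mathbb E\,2^{\ell_J}$;
2. $\mathbb E\ln(1+(\ell_J-B)_+)=O(1)$;
3. $\mathsf I(B;J\mid J_0)=O(1)$.

*Proof.* Put
$$k=\lceil\ln(Q+1)\rceil,\qquad \tau=(Q+1)^{-3},\qquad S=k^{-2}\sum_{t=0}^{k^2-1}P^{ts}.$$
Let $\kappa_j$ be the point mass at $\ell_j$, and let $\omega=S\kappa$. By Lemma 3.2, the agents compute $v=\hat S\kappa$, where $\|\hat S-S\|\le\tau$, in $O(\sqrt s\,k^{3/2})=O(\sqrt{sQ})$ rounds.

Agent $j$ sets $\tilde\omega_j(a)=(v_j(a)-\tau)_+$ and turns this into a law $\hat\omega_j$. It rescales if the total mass exceeds one, and otherwise places the missing mass at $0$. Given $J$, draw $Z_1,\dots,Z_k$ independently from $\hat\omega_J$ and set
$$B=\max_{1\le p\le k}\big(Z_p-\lceil2\log_2p\rceil\big)-4 .$$

*Property 1.* The inequality $(z-\tau)_+\le z^2/(4\tau)$ gives
$$\tilde\omega_j(a)\le\omega_j(a)+\frac{(v_j(a)-\omega_j(a))^2}{4\tau}.$$
We have $\mathbb E\,\omega_J(a)=\mathbb P(\ell_J=a)$ and $\|v(a)-\omega(a)\|^2\le\tau^2\,\mathbb P(\ell_J=a)$. Hence $\mathbb P(Z_p=a)\le2\,\mathbb P(\ell_J=a)$ for $a\ge1$, and so $\mathbb E2^{Z_p}\le3\,\mathbb E2^{\ell_J}$. Since $\sum_pp^{-2}<5/3$,
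$$\mathbb E2^B\le\frac1{16}\sum_pp^{-2}\,\mathbb E2^{Z_p}\le\frac5{16}\,\mathbb E2^{\ell_J}.$$

*Reduction to the exact laws.* Define $Z_p^\circ$ and $B^\circ$ in the same way from $\omega_J$. We have $\mathbb E|\tilde\omega_J-\omega_J|_1\le2(Q+1)\tau$ and
$$|\hat\omega_j-\tilde\omega_j|_1=\big|1-|\tilde\omega_j|_1\big|\le|\tilde\omega_j-\omega_j|_1 .$$
The samples can therefore be coupled so that $\mathbb P(B\ne B^\circ)\le2k/(Q+1)^2$. As $|B-B^\circ|\le Q$, it follows that $\mathbb E\ln(1+|B-B^\circ|)\le2$. By subadditivity of $\ln(1+\cdot)$ and (3.3), it suffices to prove Properties 2 and 3 for $B^\circ$.

*Property 2.* Fix $t$, and put $U=P^{ts/2}$ and $q_z(a)=\sum_{y:\,\ell_y<a}U_{zy}$. By Jensen's inequality and symmetry of $U$,
$$\frac1m\sum_j\Big(\sum_zU_{jz}\,q_z(\ell_j)\Big)^p\le\frac1m\sum_z\sum_jU_{zj}\,q_z(\ell_j)^p\le\frac1{p+1}.$$
The last step holds because the inner sum is the probability that the first of $p+1$ independent, identically distributed labels is their strict maximum.

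Let $p^*$ be the first index with $Z^\circ_p\ge\ell_J$, or $\infty$ if there is none. A second use of Jensen's inequality, now over $t$, gives $\mathbb P(p^*>p)\le1/(p+1)$ for $p\le k$. On the event $p^*\le k$ we have $\ell_J-B^\circ\le5+2\log_2p^*$, so the tail bound makes the contribution of this event $O(1)$. The complementary event contributes at most $\ln(Q+5)/(k+1)=O(1)$.

*Property 3.* The samples are independent given $J$, so $\mathsf I(B^\circ;J\mid J_0)\le k\,\mathcal I(\omega)$. By convexity and telescoping,
$$\mathcal I(\omega)\le k^{-2}\sum_{t<k^2}\big(\bar{\mathsf H}(P^{(t+1)s}\kappa)-\bar{\mathsf H}(P^{ts}\kappa)\big)\le\frac{\ln(Q+1)}{k^2}\le\frac1k.\qquad∎$$

We now state the algorithm for $\varepsilon=2^{-Q}$ and $\delta=s^{-1/2}$. Random variables serve only to describe weights, and nothing is sampled.

**Algorithm 1.**

1. For $a=0,\dots,Q$ in parallel, apply Lemma 3.1 with $\alpha=2^a\varepsilon s$ and $\zeta=1/(s(Q+1))$, obtaining $x^a$ and $r^a$. Put $h_i^a=\langle(Wx^a)_i,x_i^a\rangle$ and $\rho_i=\max_a|r_i^a|$.
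2. Take $\hat K$ from Lemma 3.2 with accuracy $\eta=\varepsilon^2/(Q+1)$. Compute
$$E_j^a=s\big((\hat Kh^a)_j\big)_+,\qquad\theta_j=2+s\,|(\hat K\rho)_j| .$$
3. Let $\ell_j$ be the least $\ell\in\{0,\dots,Q\}$ such that $E_j^a\le4\theta_j$ whenever $\ell\le a<Q$. Put $\beta_j=4\theta_j/E_j^{\ell_j-1}<1$ if $\ell_j\ge1$, and $\beta_j=0$ otherwise.
4. Apply Lemma 4.3. Agent $j$ computes the law $\nu_j$ of the following level $A$. Draw $B$ from its law. If $B>\ell_j$ and $\theta_j\le3$, set $A=B$. Otherwise set $A=\ell_j-1$ with probability $\beta_j$, and $A=\ell_j$ with probability $1-\beta_j$.
5. Compute $\tilde x_i=\sum_a(\hat K\nu)_i(a)\,x_i^a$.
6. Let $d=\lfloor\varepsilon/\delta\rfloor$, and define a polynomial $q$ of degree $d$ by
$$q(\sin^2\vartheta)=\frac1{2d+1}\sum_{t=-d}^d\cos(2t\vartheta)=\frac{\sin((2d+1)\vartheta)}{(2d+1)\sin\vartheta}.$$
Agent $i$ outputs the projection of $(q(W)\tilde x)_i$ onto $X$.

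**Theorem 4.4.** For $\varepsilon,\delta\in(0,\frac12]$, an $(\varepsilon,\delta)$-solution can be computed on every network in $O\big(\delta^{-1}\sqrt{\log(1/\varepsilon)}\big)$ rounds. In each round an agent takes $O(\log(1/\varepsilon))$ proximal steps and sends $O(\log(1/\varepsilon))$ vectors or scalars to each neighbor.

*Proof.* After decreasing the tolerances by constant factors, it suffices to show that Algorithm 1 returns an $(O(\varepsilon),O(\delta))$-solution. Each of its steps takes $O(\sqrt{sQ})$ rounds, with messages of the stated size.

*Local estimates.* Lemma 3.1 gives $s\|\rho\|\le(Q+1)^{-1/2}$ and $s\|h^a\|\le2/(2^a\varepsilon)$. Since $\|\hat K\|\le2$, we get $\|\theta-2\|^2\le4/(Q+1)$ and $\|E^Q\|\le4$. Hence
$$\mathbb E\,\theta_J\le4,\qquad\mathbb P(\theta_J>3)\le\frac4{Q+1},\qquad\mathbb E\,E_J^Q\le4. \tag{4.1}$$
Define the approximation error
$$\xi_j=s\,|((K-\hat K)\rho)_j|+s\max_a|((K-\hat K)h^a)_j| .$$
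It satisfies $\|\xi\|\le\eta\,(1+2\sqrt{Q+1}/\varepsilon)\le3\varepsilon$. By (3.1) with $u=0$, and because $Ke(x^a)\ge0$,
$$\big|s(Ke(x^a))_j-E_j^a\big|\le1+s\,|((K-\hat K)h^a)_j|. \tag{4.2}$$
Now take $u=x^*$ in (3.1) and (3.2), and apply the nonnegative matrix $K$. Together with (4.2) and $2^a\varepsilon\le1$, this yields
$$(Kc(x^a))_j\le2^a\varepsilon\big(s(K\rho)_j+1-s(Ke(x^a))_j\big)\le2^a\varepsilon\,(\theta_j-E_j^a)+\xi_j. \tag{4.3}$$

We first analyze the exact blend $\bar x$ of Lemma 3.3, formed with the laws $\nu$ of Step 4.

*Cost.* Condition on $J=j$ and on $B$, and drop the index $j$. If Step 4 sets $A=B$ by its first rule, then
$$2^A(\theta-E^A)\le\theta\,2^B\le6\cdot2^B-\theta\,2^\ell .$$
Under the second rule with $\ell\ge1$, the conditional mean of $2^A(\theta-E^A)$ is at most
$$\theta\,2^\ell-\beta\,2^{\ell-1}E^{\ell-1}=-\theta\,2^\ell .$$
With $\ell=0$ it is at most $\theta$. Since $\theta\ge2$, in every case the conditional mean is at most $2\theta-2\cdot2^\ell+6\cdot2^B$.

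By Property 1 of Lemma 4.3, the last two terms together have nonpositive expectation. Lemma 3.3, (4.1) and (4.3) now give
$$\operatorname{gap}(\bar x)\le2\varepsilon\,\mathbb E\theta_J+\|\xi\|\le11\varepsilon .$$

*Disagreement.* Every level $a\ge\ell_j$ has $E_j^a\le4\theta_j+E_j^Q$. Level $\ell_j-1$ has probability at most $\beta_j$, so it adds at most $4\theta_j$ to the mean of $E_j^A$. Thus $\mathbb E\,E_J^A\le36$, and (4.2) gives $s\,\mathbb E(Ke(x^A))_J\le40$.

If $\theta_J\le3$, then $|A-B|\le1+(\ell_J-B)_+$. In all cases $|A-B|\le Q+4$. Property 2 and (4.1) therefore give $\mathbb E\ln(1+|A-B|)=O(1)$. Property 3 and (3.3) then give $\mathcal I(\nu)=O(1)$. By Lemma 3.3, $\operatorname{dis}(\bar x)=O(\delta)$.

*Output.* We have $\|\tilde x-\bar x\|\le(Q+1)\eta\le\varepsilon$. For $\lambda\in[0,1]$, the two formulas for $q$ show that
$$|q(\lambda)|\le1,\qquad\sqrt\lambda\,|q(\lambda)|\le\frac1{2d+1},\qquad|1-q(\lambda)|\le2d\sqrt\lambda .$$
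Consequently,
$$\operatorname{dis}(q(W)\tilde x)\le\operatorname{dis}(\bar x)+\frac{\varepsilon}{2d+1}=O(\delta),\qquad\|q(W)\tilde x-\bar x\|\le\varepsilon+2d\operatorname{dis}(\bar x)=O(\varepsilon).$$
Projection onto $X$ increases neither quantity. Since the gap is $1$-Lipschitz in $\|\cdot\|$, the output has gap $O(\varepsilon)$. ∎

### 4.3. A summary

Table 2 lists the results for the four function classes of [1], including those proved in the next two sections. In every row the functions are $1$-Lipschitz on $X$, and $0<\mu\le1$.

| Property of each $f_i$ | Lower bound | Upper bound |
|---|---|---|
| $\mu$-strongly convex and $1$-smooth | $\Omega(\delta^{-1})$ | $O(\delta^{-1}\log\frac1{\mu\delta})$ |
| $\mu$-strongly convex | $\Omega(\delta^{-1})$ | $O(\delta^{-1}\log\frac1{\mu\delta})$ |
| convex and $1$-smooth | $\Omega(\delta^{-2})$ | $O(\delta^{-2})$ |
| convex | $\Omega(\delta^{-2})$ | $O(\delta^{-2})$ |

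*Table 2. Rounds for a $(0,\delta)$-solution, in the worst case over networks.*

## 5. The cost of locality

After $N$ rounds, the law of an agent's output depends only on the functions within distance $N$. The lower bounds use no other property of the algorithm. We build an instance in which every neighborhood has a common minimizer, although these minimizers cannot be fitted together with small disagreement.

**Theorem 5.1.** Let $0<\delta\le1/20$.

(a) Let $0\le\varepsilon\le2^{-12}$ and
$$k=\min\Big\{\Big\lfloor\log_{32}\frac1{128\varepsilon}\Big\rfloor,\ \big\lfloor(20\delta)^{-2}\big\rfloor\Big\}\ge1 .$$
There is a network on which every algorithm for $(\varepsilon,\delta)$-solutions needs more than $\sqrt k/(320\delta)$ rounds, even for $1$-smooth functions.

(b) There is a network on which every algorithm for $(0,\delta)$-solutions needs more than $1/(640\delta)$ rounds, even for $1$-smooth, $1$-strongly convex functions.

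*Proof.* (a) Let $p$ be the largest even integer not exceeding $1/(5\delta\sqrt k)$. Then $p\ge4$ and $p\ge1/(10\delta\sqrt k)$.

Take the torus $\mathbb Z_p^k$ with edge weights $1/(4k)$, so that $\lambda_{\max}(W)=1$. Let $X$ be the ball of radius $\frac12$ in $\mathbb R^{2k}$, and put
$$y_v=k^{-1/2}\big(\cos(2\pi v_l/p),\ \sin(2\pi v_l/p)\big)_{l=1}^k .$$
These are unit vectors, and $Wy=\sigma y$ with $\sigma=\sin^2(\pi/p)/k\ge4/(kp^2)\ge100\delta^2$. Hence every $x$ satisfies
$$\frac1m\sum_v\langle y_v,x_v\rangle\le\frac{\operatorname{dis}(x)}{\sqrt\sigma}\le\frac{\operatorname{dis}(x)}{10\delta}. \tag{5.1}$$

Give agent $v$ the function $f_v(u)=\frac12\big(\frac14-\langle y_v,u\rangle\big)_+^2$, which is convex, $1$-smooth and $1$-Lipschitz on $X$. Suppose that a correct algorithm uses $N\le kp/32$ rounds, and let $x$ be its output on this instance.

For each vertex $z$, form a second instance. It keeps $f_v$ when $\operatorname{dist}(v,z)\le kp/16$ and replaces all other functions by zero. For each retained $v$,
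$$\langle y_v,y_z\rangle\ge1-\frac{2\pi\operatorname{dist}(v,z)}{kp}>\frac12 .$$
So all functions of the second instance are nonnegative and vanish at $y_z/2$. Agents within distance $kp/32$ of $z$ cannot distinguish the two instances. Correctness on the second instance therefore implies
$$\frac1m\sum_{v:\ \operatorname{dist}(v,z)\le kp/32}\mathbb Ef_v(x_v)\le\varepsilon .$$

This ball contains every vertex whose coordinates are all within $p/32$ of those of $z$. It thus holds at least a fraction $32^{-k}$ of the vertices. Averaging over $z$ gives
$$\frac1m\sum_v\mathbb Ef_v(x_v)\le32^k\varepsilon\le\frac1{128}.$$
By Jensen's inequality, $\frac1m\sum_v\mathbb E\langle y_v,x_v\rangle\ge\frac14-\frac18=\frac18$. Then (5.1) gives $\mathbb E\operatorname{dis}(x)>\delta$, a contradiction. Hence $N>kp/32\ge\sqrt k/(320\delta)$.

(b) Use the same construction with $k=1$ and $f_v(u)=\frac12|u-y_v/2|^2$, and suppose $N\le p/64$. In the second instance, keep $f_v$ within distance $p/32$ of $z$ and replace all other functions by $f_z$. Evaluating at $y_z/2$ shows that the optimal average cost of this instance is at most $\pi^2/32^3$.

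The agents within distance $p/64$ of $z$ cannot distinguish the two instances, and they form at least a fraction $1/64$ of the network. Averaging over $z$ gives $\mathbb E\|x-y/2\|^2\le(\pi/16)^2$. Thus $\frac1m\sum_v\mathbb E\langle y_v,x_v\rangle\ge\frac14$, and (5.1) again gives a contradiction. Hence $N>p/64\ge1/(640\delta)$. ∎

The torus in (a) has $\chi=1/\sigma=\Theta(\delta^{-2})$. At $\varepsilon=0$ the lower bound is therefore $\Omega(\chi)$. The usual acceleration from $\chi$ to $\sqrt\chi$ is impossible for this task, although the network is fixed, undirected and known.

## 6. Short messages and strongly convex functions

With a single vector per message, a simple method is within a factor $O(\sqrt{\log(1/\varepsilon)})$ of Theorem 4.4. It is decentralized ADMM [14] with a penalty on each edge that follows the largest multiplier seen on that edge. Adaptive edge penalties appear in [15], and our running-maximum rule is in the spirit of the DoG step size [16].

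Choose $x^0\in X^m$ and $\gamma>0$. On each edge put $y_{ij}^0=0$, $\gamma_{ij}^0=\gamma w_{ij}$ and $z_{ij}^t=(x_i^t+x_j^t)/2$. Iterate
$$\begin{aligned}
x_i^{t+1}&=\arg\min_{u\in X}\Big\{f_i(u)+\sum_{j\sim i}\big(\langle y_{ij}^t,u\rangle+\gamma_{ij}^t|u-z_{ij}^t|^2\big)\Big\},\\
y_{ij}^{t+1}&=y_{ij}^t+\gamma_{ij}^t(x_i^{t+1}-x_j^{t+1}),\qquad
\gamma_{ij}^{t+1}=\max\{\gamma_{ij}^t,\ |y_{ij}^{t+1}|/3\}.
\end{aligned}\tag{6.1}$$
Each iteration needs one proximal step and one exchange of the $x_i$.

**Theorem 6.1.** (a) Let $\varepsilon>0$, $x^0=0$ and $\gamma=\varepsilon N$. The average of $x^1,\dots,x^N$ is an $(\varepsilon,\delta)$-solution whenever
$$N\ge\frac4\delta\ln\Big(4+\frac{4\min\{1,R\delta\}}\varepsilon\Big).$$

(b) Let every $f_i$ be $\mu$-strongly convex, with $0<\mu\le1$, and let $\delta\le\frac12$. Take $x_i^0=\arg\min_Xf_i$ and $\gamma=\mu/2$. The average of $x^0,\dots,x^N$ is a $(0,\delta)$-solution after $N=O\big(\delta^{-1}\log\frac1{\mu\delta}\big)$ iterations.

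*Proof.* The optimality condition in (6.1) reads
$$c_i(x^{t+1})\le-\sum_{j\sim i}\big\langle y_{ij}^{t+1}+2\gamma_{ij}^t(z_{ij}^{t+1}-z_{ij}^t),\ x_i^{t+1}-x^*\big\rangle .$$
Sum over $i$, using $y_{ij}=-y_{ji}$ and $2\langle a,a-b\rangle\ge|a|^2-|b|^2$. With edge indices suppressed, each edge contributes at most
$$2\gamma^t\big(|z^t-x^*|^2-|z^{t+1}-x^*|^2\big)-\frac{|y^{t+1}|^2-|y^t|^2}{2\gamma^t}.$$
Now sum over $t<N$. The first terms total at most $2\gamma^0|z^0-x^*|^2+2(\gamma^N-\gamma^0)$. For the second terms, note that $|y^t|=3\gamma^t$ whenever $\gamma^t>\gamma^{t-1}$. Summation by parts gives
$$\sum_{t<N}\frac{|y^{t+1}|^2-|y^t|^2}{2\gamma^t}\ge\sum_{t=1}^N\frac{|y^t|^2}2\Big(\frac1{\gamma^{t-1}}-\frac1{\gamma^t}\Big)\ge\frac92(\gamma^N-\gamma^0).$$
Put $g_{ij}=\gamma^N_{ij}/\gamma^0_{ij}-1$ and $g=\frac1m\sum_{\{i,j\}}w_{ij}g_{ij}$, the sum being over edges. Convexity of $|\cdot|^2$ and $W_{ii}\le1$ now yield
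$$\sum_{t=1}^N\operatorname{gap}(x^t)\le\gamma\|x^0-x^*\|^2-\frac52\gamma g. \tag{6.2}$$

Next, $|y^t|\le|y^{t-1}|+\gamma^{t-1}\le4\gamma^{t-1}$, so $\gamma^t/\gamma^{t-1}\le4/3$. A second summation by parts gives
$$\Big|\sum_{t=1}^N(x_i^t-x_j^t)\Big|=\Big|\frac{y^N}{\gamma^N}+\sum_{t=1}^Ny^t\Big(\frac1{\gamma^{t-1}}-\frac1{\gamma^t}\Big)\Big|\le3+3\sum_{t=1}^N\Big(\frac{\gamma^t}{\gamma^{t-1}}-1\Big)\le3+4\ln(1+g_{ij}).$$
The function $(1+\ln(1+g))^2$ is concave for $g\ge0$, and the edge weights $w_{ij}/m$ sum to at most one. Jensen's inequality gives
$$\operatorname{dis}\Big(\sum_{t=1}^Nx^t\Big)\le4\big(1+\ln(1+g)\big). \tag{6.3}$$

(a) Let $\zeta$ be the disagreement of the average. By (6.2), its gap is at most $\varepsilon(1-\frac52g)\le\varepsilon$. Comparing with (2.1) gives $g\le\frac25(1+\min\{1,R\zeta\}/\varepsilon)$. Then (6.3) implies
$$N\zeta\le4\ln\big(4+4\min\{1,R\zeta\}/\varepsilon\big).$$
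The right side is concave in $\zeta$ and positive at zero, so its ratio to $\zeta$ is strictly decreasing. The assumption on $N$ therefore forces $\zeta\le\delta$.

(b) Strong convexity gives $\operatorname{gap}(x^0)\le-\frac\mu2\|x^0-x^*\|^2$. Adding this to (6.2) shows that the average has gap at most $-\frac54\mu g/(N+1)\le0$. By (2.1), $g\le(N+1)/\mu$. By (6.3) and $\operatorname{dis}(x^0)\le1$, the disagreement of the average is at most
$$\frac{5+4\ln(1+(N+1)/\mu)}{N+1},$$
which is at most $\delta$ for $N$ of the stated order. ∎

## 7. Discussion and Conclusions

**Agreement between distant agents.** The tolerance $\delta$ controls neighbors. It bounds the distance to exact consensus only by $\sqrt\chi\,\delta$. Our bounds are therefore consistent with the lower bounds of [2, 3], which concern a single common point. On the line $\delta=\varepsilon/R$, Theorem 6.1(a) gives $O(R/\varepsilon)$ rounds, the rate of [1]. For $\varepsilon\ll R\delta$ it replaces their factor $\sqrt{R\delta/\varepsilon}$ by $\log(R\delta/\varepsilon)$.

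**Messages and oracles.** Theorem 4.1 counts rounds. Its $\sqrt{\log(1/\varepsilon)}$ branch is attained with proximal steps and logarithmically many vectors per message, and we do not know whether one vector suffices. Its $\delta^{-2}$ branch, which matters only when $\log(1/\varepsilon)>\delta^{-2}$, is attained by sending whole functions. Whether proximal steps can attain it is open.

**Restricted classes.** The networks of Theorem 5.1(a) have degree $2k$, and we have not determined the worst case for a fixed maximum degree. A logarithmic gap also remains in the strongly convex rows of Table 2.

The two tolerances of [1] thus have very different prices. Agreement between neighbors costs $1/\delta$ rounds. Accuracy in the objective multiplies this by $\sqrt{\log(1/\varepsilon)}$, up to a ceiling of $1/\delta$, however large the network is.
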